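# Block Thresholding on the Sphere: Exact Minimax Constants in the Sparse Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a function on $\mathbb S^d$ in Gaussian white noise under $L^p$ loss, $2<p<\infty$. We find the minimax risk, with its exact constant, over the Sobolev and Besov balls of the sparse zone and over the Sobolev balls on its boundary. The constant is given by a sharp Gagliardo–Nirenberg inequality on $\mathbb R^d$, and it is attained by needlet block thresholding. We also determine what optimality in the regular zone costs on a sparse Sobolev ball of rate $(\log n/n)^\alpha$: exactly the factor $(p/2)^\alpha$.

## 1 Introduction

Minimax rates for $L^p$ loss over smoothness classes are well understood; see [Ne], [DJKP], [DeJ], [Ju]. For a class with $r$ derivatives in $L^\pi$ there are two regimes. In the *regular zone*, $\pi>dp/(2r+d)$, the hardest functions oscillate everywhere. In the *sparse zone*, $\pi<dp/(2r+d)$, they consist of a few narrow peaks. Block thresholding [HKP] removes the logarithmic loss of term-by-term rules in part of the regular zone; see [CS] for overlapping blocks and [Ch] for $L^p$ loss.

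On the sphere, the needlets of [NPW] take the place of wavelets. Term-by-term thresholding was analysed in [BKMP], with a view to cosmic ray data, where narrow peaks correspond to point sources. Durastanti [Du] introduced blocks built from Voronoi cells. The bound stated there is optimal in the regular zone and loses a power of $n$ in the sparse zone, and the loss is attributed to a conflict between the tunings that the two zones require. This raises two questions. How well can one really do in the sparse zone? How much of that must be given up to be optimal in the regular zone?

The answers turn out to concern constants, about which much less is known. For $p=2$ there are the results of Pinsker [Pi], Donoho and Johnstone [DJ2] and Zhang [Zh]. For $p=\infty$ there are those of Korostelev [Ko], Donoho [Do] and Tsybakov [Ts]. Klemelä [Kl] treated these two losses on the sphere. Constants for $\ell^p$ loss are known in sequence space [DJ1], but they do not pass to functions, because $L^p$ norms and coefficient norms are at best equivalent. We know of no published evaluation of a minimax constant for $L^p$ loss with $2<p<\infty$.

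We evaluate it throughout the sparse zone. For the ball $\|(-\Delta)^{r/2}f\|_\pi\le M$ with $1<\pi\le dp/(2r+d)$, we prove
$$\inf_{\widehat f}\sup_f\mathbb E\|\widehat f-f\|_p^p\sim K^pM^{p-2\alpha}\Big(\frac{d\log n}{s\,n}\Big)^{\alpha},\qquad s=r+\frac d2-\frac d\pi .$$
Here $\alpha$ is the usual sparse exponent, and $K$ is the best constant in
$$\|g\|_{L^p(\mathbb R^d)}\le K\|g\|_2^{2\alpha/p}\,\|(-\Delta)^{r/2}g\|_\pi^{1-2\alpha/p}.$$
Every estimator that is rate optimal throughout the regular zone loses at least the factor $(p/2)^\alpha$ on this ball. We construct one estimator, depending only on $p$, that is rate optimal on all regular balls and loses no more than this factor on any sparse ball.

The mechanism is as follows. A peak with $N$ possible positions cannot be located when its $L^2$ norm is below $\sqrt{2\log N/n}$. Above that level it can be located, and then estimated with negligible error. The worst peak therefore maximizes the $L^p$ norm under an $L^2$ constraint and a smoothness constraint. A peak is spread over many needlets at several levels, so we measure its energy on blocks that extend in both space and scale.

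Several ideas are borrowed. The link with optimal recovery is from [Do] and [DJKP]. Thresholds that depend on the scale appear in [DeJ] and [DS]. The lower bound adapts the change of measure of [Le] and [BL]. The analysis of the bias uses concentration-compactness, in the spirit of [Li], [Ge], [Ja], and Hedberg's pointwise estimate [He].

Section 2 fixes the background, Section 3 defines the estimators and Section 4 states the results. Section 5 contains auxiliary lemmas and Section 6 the main proofs. Section 7 compares the results with earlier ones.

## 2 Background results

Throughout, $d\ge1$, $2<p<\infty$, functions are real, and $\mathbb S^d$ carries its surface measure and geodesic distance $d(x,x')$. Positive constants $C,c$ never depend on $n$ or on the function being estimated. We write $a\approx b$ if the ratio is bounded above and below, and $a\sim b$ if it tends to one. Let $D=\sqrt{-\Delta}$, on $\mathbb S^d$ or on $\mathbb R^d$, and let $\mathcal M$ be the centred Hardy–Littlewood maximal operator.

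**Kernels.** For $a\in C_c^\infty(0,\infty)$, the kernel $a_L$ of $a(D/L)$ on the sphere satisfies, for all $k$ and $L>0$,
$$|a_L(x,x')|\le C_{a,k}L^d(1+Ld(x,x'))^{-k};\tag{1}$$
see [GM, Lemma 4.1]. Identify tangent spaces isometrically with $\mathbb R^d$, and let $\check a$ be the convolution kernel of $a(D)$ on $\mathbb R^d$. As $L\to\infty$,
$$L^{-d}a_L\big(\exp_x(u/L),\exp_x(u'/L)\big)\to\check a(u-u'),\tag{2}$$
uniformly in $x$ and locally uniformly in $u,u'$. Indeed, the addition formula makes the left side a Riemann sum over degrees of order $L$, and the Mehler–Heine formula [Sz, Theorem 8.1.1] identifies its limit.

**Needlets.** Fix a smooth $b$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}b^2(2^{-j}t)=1$ for $t>0$. For each $j\ge0$ there is a cubature rule exact to degree $2^{j+2}$ whose nodes $\xi_{jk}$, $k\le N_j\approx2^{jd}$, form a maximal $c2^{-j}$-separated set, and whose weights satisfy $\omega_{jk}\approx2^{-jd}$; see [NPW] and [DX, Chapter 6]. For $\lambda=(j,k)$ put $|\lambda|=j$ and
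$$\psi_\lambda=\sqrt{\omega_\lambda}\,b_{2^j}(\cdot,\xi_\lambda),\qquad\beta_\lambda=\langle f,\psi_\lambda\rangle .$$
If $\bar f$ is the mean of $f$, then
$$\sum_k\beta_{jk}\psi_{jk}=b^2(2^{-j}D)f,\qquad f=\bar f+\sum_\lambda\beta_\lambda\psi_\lambda,\qquad\Big\|\sum c_\lambda\psi_\lambda\Big\|_2^2\le\sum c_\lambda^2.\tag{3}$$
By (1), $|\psi_\lambda|\le C\Psi_\lambda$, where $\Psi_\lambda(x)=2^{jd/2}(1+2^jd(x,\xi_\lambda))^{-2d-1}$. Interpolation between $t=1$ and $t=\infty$ gives
$$\Big\|\sum_kc_k\Psi_{jk}\Big\|_t\le C2^{jd(1/2-1/t)}\|c\|_{\ell^t},\qquad1\le t\le\infty.\tag{4}$$

**The Voronoi graph.** The nodes of each level divide the sphere into closed Voronoi cells. Join two indices if their levels differ by at most one and their cells meet. Let $\operatorname{dist}$ be the resulting graph distance. Since the nodes of level $j$ are separated and dense at scale $2^{-j}$, the following hold.

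- **(G1)** The degrees are bounded, and $\Psi_\mu\le C\Psi_\lambda$ for neighbours $\lambda,\mu$.
- **(G2)** On any family of pairs, $\operatorname{dist}(\lambda,\mu)$ is bounded if and only if both $|\lambda|-|\mu|$ and $2^{|\lambda|}d(\xi_\lambda,\xi_\mu)$ are bounded.

**Smoothness classes.** Exact constants depend on the norm, and we use rotation-invariant ones. A *ball* is a set $\mathcal F=\{f:[f]\le M\}$, where
$$[f]=\|D^rf\|_\pi\qquad\text{(Sobolev, }1<\pi<\infty),$$
or, for any fixed nonzero $\phi\in C_c^\infty(0,\infty)$,
$$[f]=\Big(\int_0^\infty\big(t^r\|\phi(D/t)f\|_\pi\big)^q\frac{dt}t\Big)^{1/q}\qquad\text{(Besov, }1\le\pi,q\le\infty).$$
We always assume $r>d(1/\pi-1/p)_+$, the condition for compact embedding in $L^p$. Then $s=r+d/2-d/\pi>0$, and
$$\|a(D/L)f\|_\pi\le C_aL^{-r}[f],\qquad\|\beta_{j\cdot}\|_{\ell^\pi}\le C2^{-js}[f].\tag{5}$$
The first bound follows from (1), using $a=c\int a\,\phi^2(\cdot/t)\,dt/t$ in the Besov case. The second follows from the first and the dual of (4).

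The ball is *regular*, *critical* or *sparse* according as $\pi(2r+d)$ is greater than, equal to or less than $dp$. It is of *sparse type* if it is sparse, or if it is a critical Sobolev ball. For regular balls put $\alpha=rp/(2r+d)$. For balls of sparse type put
$$\sigma=\frac ds\Big(\frac12-\frac1p\Big),\qquad\alpha=\frac p2(1-\sigma),\qquad\nu=\frac d{2s}.$$
Then $\pi/p\le\sigma<1$, with $\sigma=\pi/p$ exactly in the critical case, and
$$\nu(p-2)=\sigma p=p-2\alpha.\tag{6}$$

**Gagliardo–Nirenberg constants.** The same formulas define $[g]$ for $g\in L^2(\mathbb R^d)$. They also define $[\mathbf g]$ for a finite family $\mathbf g=(g_1,\dots,g_I)$, if operators act componentwise and $\|\mathbf g\|_t^t=\sum_l\|g_l\|_t^t$. For a ball of sparse type let
$$K=\sup\big\{\|\mathbf g\|_p:\ I\ge1,\ \max_l\|g_l\|_2\le1,\ [\mathbf g]\le1\big\},$$
and let $K_1$ be the same supremum with $I=1$. The dilation $g\mapsto t^{d/2}g(t\,\cdot)$ multiplies $[g]$ by $t^s$ and $\|g\|_p$ by $t^{s\sigma}$. Hence
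$$\|\mathbf g\|_p\le K\max_l\|g_l\|_2^{1-\sigma}\,[\mathbf g]^\sigma,\tag{7}$$
and $K_1$ is the best constant in $\|g\|_p\le K_1\|g\|_2^{1-\sigma}[g]^\sigma$. Lemma 4 shows that $K<\infty$, and that $K=K_1$ for all Sobolev balls and for Besov balls with $q\le\sigma p$. We write $g^{(i)}=b^2(2^{-i}D)g$ for $i\in\mathbb Z$.

## 3 Tapered needlet block thresholding on the sphere

We observe $X_n(h)=\langle f,h\rangle+n^{-1/2}W(h)$ for $h\in L^2(\mathbb S^d)$, where $W$ is isonormal. Put $\widehat\beta_\lambda=X_n(\psi_\lambda)$ and
$$y_\lambda=\sqrt n\,\widehat\beta_\lambda=\theta_\lambda+z_\lambda,\qquad\theta_\lambda=\sqrt n\,\beta_\lambda .$$
For a finite set $\Gamma$ of indices write $\|y\|_\Gamma^2=\sum_{\mu\in\Gamma}y_\mu^2$. The $z_\lambda$ are correlated, but by (3) their covariance operator is at most the identity. Gaussian concentration therefore gives
$$\mathbb P\big(\|z\|_\Gamma>\sqrt{\#\Gamma}+x\big)\le e^{-x^2/2},\qquad x\ge0.\tag{8}$$

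Fix $\gamma\in(0,p/2]$, the largest rate exponent to which we wish to adapt. The procedure has three ingredients.

- **Blocks.** Choose integers $m=m_n\to\infty$ with $m_n=o(\log\log n)$, and let $\Gamma_\lambda=\{\mu:\operatorname{dist}(\lambda,\mu)\le m\}$. Each block has at most $C^m=(\log n)^{o(1)}$ elements.
- **Thresholds.** With $\zeta=(\log n)^{1/4}$ and $J=\lfloor\log^2n\rfloor$, put
$$\tau_j=\sqrt{\big(pdj\log2-(p-2\gamma)\log n\big)_+}+2\zeta,\qquad\widehat S=\{\lambda:|\lambda|\le J,\ \|y\|_{\Gamma_\lambda}>\tau_{|\lambda|}\}.$$
- **Weights.** Put $w_\lambda=(1-\operatorname{dist}(\lambda,\widehat S)/m)_+$, with $\operatorname{dist}(\lambda,\emptyset)=\infty$.

With $\widehat c=X_n(1)/|\mathbb S^d|$, the estimator is
$$\widehat f_\gamma=\widehat c+\sum_\lambda w_\lambda\widehat\beta_\lambda\psi_\lambda .$$
The weights are tapered because a sharp boundary between kept and discarded coefficients could cut through a peak, and part of a peak may have a larger $L^p$ norm than the whole.

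To avoid logarithmic losses in the regular zone, we add a selection step of the kind studied in [BM] and [ABDJ]. Let $|y_j|_{(k)}$ be the $k$-th largest modulus at level $j$, and put
$$t_{jk}=12\sqrt{\log(eN_j/k)},\qquad k_n=\lceil e^\zeta\rceil .$$
For $j\le J$, let $\widehat k_j$ be the largest $k\in[2k_n,N_j]$ with $|y_j|_{(k)}>t_{jk}$, or $0$ if there is none. Let $\widehat Q$ collect the indices of the $\widehat k_j$ largest moduli at each level. The estimator $\widetilde f$ is obtained from $\widehat f_{p/2}$ by resetting the weights to one on $\widehat Q$.

## 4 Exact asymptotics of the minimax risk

Write $R_n(\widehat f,\mathcal F)=\sup_{f\in\mathcal F}\mathbb E_f\|\widehat f-f\|_p^p$, and let $R_n(\mathcal F)$ be its infimum over all estimators.

**Theorem 1.** *For every ball $\mathcal F$ of sparse type,*
$$R_n(\mathcal F)\sim R_n(\widehat f_\alpha,\mathcal F)\sim K^pM^{p-2\alpha}\Big(\frac{2\nu\log n}n\Big)^\alpha .$$

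**Theorem 2.** *Let $0<\gamma\le p/2$, and let $\mathcal F$ be any ball of sparse type with $\alpha\le\gamma$.*

*(a) The risk of $\widehat f_\gamma$ at $f=0$ is $O(n^{-\gamma})$, and*
$$\limsup_n\frac{R_n(\widehat f_\gamma,\mathcal F)}{R_n(\mathcal F)}\le\Big(1+\frac{\gamma-\alpha}\nu\Big)^\alpha .$$

*(b) Every estimator $\widehat f$ whose risk at $f=0$ is at most $n^{-\gamma+o(1)}$ satisfies*
$$\liminf_n\frac{R_n(\widehat f,\mathcal F)}{R_n(\mathcal F)}\ge\Big(\frac{K_1}K\Big)^p\Big(1+\frac{\gamma-\alpha}\nu\Big)^\alpha .$$

*The two bounds agree for all Sobolev balls and for Besov balls with $q\le\sigma p$.*

Every ball contains $0$. Thus, when $K=K_1$, no estimator is both exactly minimax on $\mathcal F$ and rate optimal on a ball with a larger exponent. By (6), the factor at $\gamma=p/2$ is $(p/2)^\alpha$. The next theorem identifies this as the exact cost of optimality in the regular zone.

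**Theorem 3.** *The estimator $\widetilde f$, which does not depend on the ball, satisfies:*

*(a) $R_n(\widetilde f,\mathcal F)=O(n^{-rp/(2r+d)})$ on every regular ball;*

*(b) $\limsup_nR_n(\widetilde f,\mathcal F)/R_n(\mathcal F)\le(p/2)^\alpha$ on every sparse ball.*

*Conversely, if an estimator $\widehat f$ satisfies (a), even only up to factors $n^{o(1)}$, then $\liminf_nR_n(\widehat f,\mathcal F)/R_n(\mathcal F)\ge(p/2)^\alpha$ on every ball of sparse type with $K=K_1$.*

**Remark 1.** For $r=1$ and $\pi=2$, the boundary between the zones is $p=2+4/d$, the mass-critical exponent of the nonlinear Schrödinger equation. The extremal functions are its ground states [We]. For example, let $d=2$, $p=4$ and $\mathcal F=\{\int_{\mathbb S^2}|\nabla f|^2\le M^2\}$. Then $K^4=2/\|Q\|_2^2$, where $Q$ is the positive radial decaying solution of $\Delta Q-Q+Q^3=0$ on $\mathbb R^2$, and $\|Q\|_2^2=11.70\ldots$. Theorem 1 gives
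$$R_n(\mathcal F)\sim\frac{4M^2}{\|Q\|_2^2}\,\frac{\log n}n ,$$
and by Theorem 2 full adaptation exactly doubles this risk.

## 5 Auxiliary results

A ball with $\pi>p$ is contained in a regular ball with $\pi=p$ and the same $r$. We therefore assume $\pi\le p$ from now on.

**Lemma 4.** *For a ball of sparse type, $0<K_1\le K<\infty$. We have $K=K_1$ in the Sobolev case, and in the Besov case if $q\le\sigma p$. Both suprema are unchanged if the Fourier transforms of the $g_l$ are required to lie in $C_c^\infty(\mathbb R^d\setminus\{0\})$.*

*Proof.* Let $\mathbf g$ satisfy the constraints. Then $\|\mathbf g^{(i)}\|_\infty\le C2^{id/2}$ and $\|\mathbf g^{(i)}\|_\pi\le C2^{-ir}$. The inequalities of Bernstein and Hölder give
$$\|\mathbf g^{(i)}\|_p\le C\min\big(2^{is(\sigma-1)},2^{is(\sigma-\pi/p)}\big),$$
which is summable in the sparse case. In the critical case, summing $|g_l^{(i)}|\le C\min(2^{id/2},2^{-ir}\mathcal MD^rg_l)$ gives $|g_l|^p\le C(\mathcal MD^rg_l)^\pi$, and the maximal theorem applies. Thus $K<\infty$.

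Under the stated conditions $\sum_l[g_l]^{\sigma p}\le[\mathbf g]^{\sigma p}$. This follows from $\sigma p\ge\pi$ and, in the Besov case, Minkowski's inequality. Hence $\|\mathbf g\|_p^p\le K_1^p\sum_l[g_l]^{\sigma p}\le K_1^p$.

For the last assertion, first convolve with a nonnegative band-limited approximate identity. This increases neither constraint and changes $\mathbf g$ little in $L^p$.

Next take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Apply $A^{-1}\sum_{i=1}^A\chi(D/t_i)$, where the $t_i$ are small and their successive ratios are large. The $L^2$ norms do not increase, and the change in $L^p$ is small by Bernstein's inequality. The Sobolev seminorm changes little, since $\chi(D/t)$ tends strongly to the identity on $L^\pi$ as $t\to0$. The Besov seminorm grows by a factor at most $1+C/A$, because on the support of any $\phi(\cdot/t)$ all but at most one of the cutoffs are identically $0$ or $1$.

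The spectrum now lies in an annulus, and $g_l\in L^\pi\cap L^2$. Approximate $g_l$ by Schwartz functions in this space, and apply a smooth annular cutoff equal to one on the spectrum. On a fixed annulus we have $[\cdot]\le C\|\cdot\|_\pi$ and $\|\cdot\|_p\le C\|\cdot\|_2$. Multiplication by a constant close to one restores the constraints. ∎

By (4) and (5), every $f\in\mathcal F$ satisfies
$$\Big\|\sum_k|\beta_{jk}|\Psi_{jk}\Big\|_p\le C2^{-j(r-d/\pi+d/p)}.\tag{9}$$
So the levels above $J$ contribute less than any power of $n$. Define
$$\mathcal E(f,t)=\Big\|\sum_\lambda\min(|\beta_\lambda|,t)\Psi_\lambda\Big\|_p .$$

**Lemma 5.** *If $\mathcal F$ is regular or of sparse type, then $\mathcal E(f,t)\le Ct^{2\alpha/p}$ for $f\in\mathcal F$ and $0<t\le1$.*

*Proof.* In each case we prove a more precise bound, which is needed later.

*Regular case.* Put $i(j,k)=\lfloor\log_2(N_j/k)\rfloor$. We claim that for any numbers $t_i\ge0$,
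$$\sum_j2^{jd(\frac12-\frac1p)}\Big(\sum_k\min\big(|\beta_j|_{(k)},t_{i(j,k)}\big)^p\Big)^{1/p}\le C\sum_{i\ge0}2^{-ci}t_i^{2\alpha/p}.\tag{10}$$
By (5), $|\beta_j|_{(k)}\le C2^{-js}k^{-1/\pi}$. So the ranks with $i(j,k)=i$ contribute at most $C2^{-i/p}\min(2^{-jr+i/\pi},2^{jd/2}t_i)$ at level $j$. Summing over $j$ gives (10) with $c=1/p-d/(\pi(2r+d))>0$. Now take $t_i=t$ and use (4).

*Sparse case.* By (4), (5) and Hölder's inequality, level $j$ contributes at most
$$Ct^{1-\sigma}\min\big((t2^{js})^{\sigma-1},(t2^{js})^{\sigma-\pi/p}\big).\tag{11}$$
The sum over $j$ is at most $Ct^{1-\sigma}$.

*Critical Sobolev case.* Fix $1<\pi_0<\pi$. Let $F=D^rf$ and $F^*=(\mathcal M|F|^{\pi_0})^{1/\pi_0}$, so that $\|F^*\|_\pi\le C$. If $|\mu|=j$, then $|D^{-r}\psi_\mu|\le C2^{-jr}\Psi_\mu$ by (1). Hence, for every $x$,
$$|\beta_\mu|\le C2^{-j(r+d/2)}\big(1+2^jd(x,\xi_\mu)\big)^dF^*(x).\tag{12}$$
Let $j(x)$ be the least $j\ge0$ with $F^*(x)\le t2^{j(r+d/2)}$, and put $H(x)=t2^{j(x)d/2}$. Here $\sigma=\pi/p=d/(2r+d)$, so $H\le t+Ct^{1-\sigma}(F^*)^\sigma$ and $\|H\|_p\le Ct^{1-\sigma}$. For $|\mu|=j(x)+i$, (12) gives
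$$\min(|\beta_\mu|,t)\Psi_\mu(x)\le CH(x)\min(2^{id/2},2^{-ir})\big(1+2^{|\mu|}d(x,\xi_\mu)\big)^{-d-1}.\tag{13}$$
The sum over $\mu$ is at most $CH(x)$. ∎

The next lemma reduces the risk of $\widehat f_\gamma$ to a bias term. Define
$$S^-=\{\lambda:|\lambda|\le J,\ \|\theta\|_{\Gamma_\lambda}>\tau_{|\lambda|}+\zeta\},\qquad v_\lambda=\min\big(1,\operatorname{dist}(\lambda,\widehat S\cup S^-)/m\big).\tag{14}$$
Then $0\le v_\lambda\le1-w_\lambda$. Writing $T_vf=\sum v_\lambda\beta_\lambda\psi_\lambda$, we have
$$|\widehat f_\gamma-f+T_vf|\le|\widehat c-\bar f|+CU,\qquad U=n^{-1/2}\sum_\lambda\big(w_\lambda|z_\lambda|+(1-w_\lambda-v_\lambda)|\theta_\lambda|\big)\Psi_\lambda.\tag{15}$$

**Lemma 6.** *If $\mathcal F$ is regular or of sparse type, then $\sup_{f\in\mathcal F}\mathbb E\|U\|_p^p=o(n^{-\alpha}+n^{-\gamma})$. At $f=0$, $\mathbb E\|U\|_p^p=o(n^{-\gamma})$.*

*Proof.* By Minkowski's inequality, we may replace each random coefficient of $\Psi_\lambda$ by its $L^p(\mathbb P)$ norm. For large $n$ we have $\sqrt{\#\Gamma_\lambda}\le\zeta/2$, and $1\le\tau_j\le C\log n$ for $j\le J$. Note that $e^{-\zeta^2/8}$ decays faster than any power of $\log n$.

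Let $S^+=\{\lambda:\|\theta\|_{\Gamma_\lambda}>\zeta\}$. If $w_\lambda>0$, then $\Gamma_\lambda$ meets $S^+$ or $\widehat S\setminus S^+$.

*Noise near the signal.* If $\Gamma_\lambda$ meets $S^+$, then some $\mu$ within distance $2m$ of $\lambda$ has $|\theta_\mu|\ge C^{-m}\zeta$. By (G1) and Lemma 5, these $\lambda$ contribute at most
$$C^m\zeta^{-1}\mathcal E(f,\zeta n^{-1/2})\le C^m\zeta^{2\alpha/p-1}n^{-\alpha/p}=o(n^{-\alpha/p}).$$

*False detections.* Let $A_\lambda$ be the event that $\Gamma_\lambda$ meets $\widehat S\setminus S^+$. It is empty unless $j=|\lambda|\le J+m$. If $\mu\in\widehat S\setminus S^+$, then $\|z\|_{\Gamma_\mu}>\tau_{|\mu|}-\zeta$. So (8) gives
$$\mathbb P(A_\lambda)\le C^m2^{-jdp/2}n^{p/2-\gamma}e^{-\zeta^2/8}.$$
Moreover $\mathbb E|z_\lambda|^p1_{A_\lambda}\le(\log n)^{2p}\,\mathbb P(A_\lambda)+Ce^{-(\log n)^4/4}$, and $\sum_k\Psi_{jk}\le C2^{jd/2}$. The total contribution is at most $C^m(\log n)^4e^{-\zeta^2/(8p)}n^{-\gamma/p}=o(n^{-\gamma/p})$.

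*Missed detections.* By (9) we may assume $|\lambda|\le J$. The coefficient $(1-w_\lambda-v_\lambda)|\theta_\lambda|$ vanishes unless $\Gamma_\lambda$ meets $S^-\setminus\widehat S$. By (8), this has probability at most $C^me^{-\zeta^2/8}$. When the coefficient is nonzero, $\lambda\notin\widehat S$, so $|y_\lambda|\le\tau_{|\lambda|}$. The coefficient is then at most $\min(|\theta_\lambda|,1)(\tau_{|\lambda|}+|z_\lambda|)$. By the Cauchy–Schwarz inequality, the contribution is $o(1)\,\mathcal E(f,n^{-1/2})=o(n^{-\alpha/p})$.

At $f=0$ only false detections occur. ∎

We now pass from the sphere to $\mathbb R^d$. On the largest open ball where $u\mapsto\exp_x(u/L)$ is injective, put
$$Z_{x,L}h(u)=L^{-d/2}h(\exp_x(u/L)).$$
Let $\mathsf m_L$ be $L^d$ times the pullback of the surface measure. Its density is at most one and tends to one locally uniformly. Also $\|Z_{x,L}h\|_{L^t(\mathsf m_L)}=L^{d/t-d/2}\|h\|_t$.

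**Lemma 7.** *Let $Z_n=Z_{x_n,L_n}$ with $L_n\to\infty$. Suppose that $G_n=Z_nh_n$ converges to $G$ weakly in $L^1_{\rm loc}$, and that*
$$\int_{|u|\le\rho}|G_n|\,d\mathsf m_{L_n}\le C\rho^d\qquad(\rho\ge1).\tag{16}$$
*Then $Z_na(D/L_n)h_n\to a(D)G$ locally uniformly, for every $a\in C_c^\infty(0,\infty)$.*

*Proof.* The left side at $u$ is the integral of the kernel in (2) against $G_n(u')\,\mathsf m_{L_n}(du')$. By (1), this kernel is at most $C_k(1+(|u'|-|u|)_+)^{-k}$. So (16) makes the region $|u'|>\rho$ uniformly negligible as $\rho\to\infty$. On $|u'|\le\rho$, use (2) and the weak convergence. ∎

Call a pair $(f,v)$ *$(\epsilon,m)$-admissible* if $0\le v\le1$ and
$$|v_\lambda-v_\mu|\le\frac{\operatorname{dist}(\lambda,\mu)}m,\qquad v_\lambda>0\ \Rightarrow\sum_{\operatorname{dist}(\mu,\lambda)\le m}\beta_\mu^2\le\epsilon^2.$$
In particular $v_\lambda|\beta_\lambda|\le\min(|\beta_\lambda|,\epsilon)$. For a sequence of pairs $(f_n,v^n)$, write $T_n=T_{v^n}f_n$, and let $T_n^{(j)}$ be its terms of level $j$.

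**Lemma 8.** *Let $(f_n,v^n)$ be $(\epsilon_n,m_n)$-admissible, with $m_n\to\infty$. Suppose that $v^n_{\lambda_n}>0$, that $j_n\to\infty$, and that $|\lambda_n|-j_n$ is bounded. Put $L_n=2^{j_n}$ and $Z_n=Z_{\xi_{\lambda_n},L_n}$. Assume that for each $i\in\mathbb Z$,*
$$|\beta_\mu(f_n)|\le C_i\,\epsilon_n\big(1+L_nd(\xi_\mu,\xi_{\lambda_n})\big)^d\qquad\text{when }|\mu|=j_n+i.\tag{17}$$
*Then there are $g$ with $\|g\|_2\le1$ and $v_*\in[0,1]$ such that, along a subsequence:*

*(a) $\epsilon_n^{-1}Z_na(D/L_n)f_n\to a(D)g$ locally uniformly, for every $a\in C_c^\infty(0,\infty)$;*

*(b) $\epsilon_n^{-1}Z_nT_n^{(j_n+i)}\to v_*g^{(i)}$ locally uniformly, for every $i$;*

*(c) if $G_n=\epsilon_n^{-1}L_n^{-r}Z_nD^rf_n$ satisfies (16) and converges weakly in $L^1_{\rm loc}$ to some $G\in L^\pi$, then $G=D^rg$.*

*Proof.* Let $h_n$ be the sum of $\beta_\mu\psi_\mu$ over $\operatorname{dist}(\mu,\lambda_n)\le m_n$. By (3), $\|h_n\|_2\le\epsilon_n$. Along a subsequence, $v^n_{\lambda_n}\to v_*$ and $\epsilon_n^{-1}Z_nh_n\to g$ weakly in $L^2_{\rm loc}$, with $\|g\|_2\le1$. Lemma 7 gives (a) with $h_n$ in place of $f_n$.

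The function $a(D/L_n)\psi_\mu$ vanishes unless $|\mu|-j_n$ lies in a fixed finite set, and it is bounded by $C\Psi_\mu$. At these levels, (G2) shows that the indices omitted from $h_n$ satisfy $L_nd(\xi_\mu,\xi_{\lambda_n})\to\infty$ uniformly. By (17), their rescaled contribution on a bounded set is at most $C\sum(1+L_nd(\xi_\mu,\xi_{\lambda_n}))^{-d-1}$, summed over the omitted indices. This tends to zero, which proves (a).

By (3) and (a), statement (b) holds if every $v^n_\mu$ is replaced by $v^n_{\lambda_n}$. On the indices with $L_nd(\xi_\mu,\xi_{\lambda_n})\le A$, this replacement changes the weights by at most $C_{A,i}/m_n$. The other indices contribute $O(1/A)$, by the same tail bound. This proves (b).

For (c), compare Lemma 7 with (a) applied to $t^ra(t)$. We get $a(D)(G-D^rg)=0$ for all $a$, so $G-D^rg$ is a polynomial. It belongs to $L^\pi+H^{-r}$, and hence is zero. ∎

**Lemma 9.** *Let the Fourier transforms of $g_1,\dots,g_I$ lie in $C_c^\infty(\mathbb R^d\setminus\{0\})$. There are functions $h^l_{x,L}$ on the sphere such that, as $L\to\infty$,*
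$$Z_{x,L}h^l_{x,L}\to g_l\ \text{ locally uniformly},\qquad\|h^l_{x,L}\|_2\to\|g_l\|_2,\qquad L^{-s}\Big[\sum_lh^l_{x_l,L}\Big]\to[\mathbf g].$$
*The limits are uniform in $x$, and in points $x_l$ whose mutual distances are bounded below.*

*Proof.* Take $a\in C_c^\infty(0,\infty)$ with $a(D)\mathbf g=\mathbf g$. Put $h^l_{x,L}=a(D/L)\widetilde g_l$, where $Z_{x,L}\widetilde g_l=g_l$. For any smooth $a'$ on $(0,\infty)$, Lemma 7 gives $Z_{x,L}a'(D/L)h^l_{x,L}\to a'(D)g_l$. By (1) and the decay of $g_l$, these functions are dominated by $C_k(1+|u|)^{-k}$ for every $k$. This yields the first two limits. Since each summand concentrates near its own centre, it also yields
$$L^{d/\pi-d/2}\Big\|a'(D/L)\sum_lh^l_{x_l,L}\Big\|_\pi\to\|a'(D)\mathbf g\|_\pi .$$
In the Sobolev case take $a'(t)=t^r$. In the Besov case take $a'=\phi(\cdot/t)$. Only $t$ in a compact subset of $(0,\infty)$ contribute, and there the left side is uniformly Lipschitz in $t$, by (1). So the convergence is uniform in $t$. ∎

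## 6 Proofs of the theorems

### 6.1 The sharp bound on the bias

The central step is deterministic.

**Proposition 10.** *Let $\mathcal F$ be of sparse type, $\epsilon_n\to0$ and $m_n\to\infty$. Uniformly over $(\epsilon_n,m_n)$-admissible pairs with $f\in\mathcal F$,*
$$\|T_vf\|_p\le(K+o(1))M^\sigma\epsilon_n^{1-\sigma}.$$

*Proof.* By homogeneity take $M=1$. Consider any sequence of admissible pairs along which $\epsilon_n^{\sigma-1}\|T_n\|_p$ converges; this quantity is bounded by Lemma 5. We must show that the limit is at most $K$, and we may pass to subsequences. We often omit the index $n$.

**CASE I: sparse balls.** Choose $L=2^{j_n}$ with $L^{-s}\approx\epsilon$, and assume $\epsilon^{-1}L^{-s}\to\kappa\in(0,\infty)$. Then, for any centre $x$,
$$\|\epsilon^{-1}Z_{x,L}h\|_{L^p(\mathsf m_L)}=(\kappa^\sigma+o(1))\,\epsilon^{\sigma-1}\|h\|_p.\tag{18}$$
By (11),
$$\|T_n^{(j_n+i)}\|_p\le C2^{-c|i|}\epsilon^{1-\sigma}.\tag{19}$$
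Fix $A$ and $\delta>0$, and let $T^A=\sum_{|i|\le A}T_n^{(j_n+i)}$. Call an index at one of these levels a *seed* if $v_\lambda|\beta_\lambda|>\delta\epsilon$. By (5), there are at most $C_A\delta^{-\pi}$ seeds.

Along a subsequence, the number of seeds is constant, and $L$ times the distance between the nodes of any two converges in $[0,\infty]$. Group together the seeds for which this limit is finite, and choose representatives $\lambda^1,\dots,\lambda^I$. Let $V$ be the union of the caps of radius $\rho/L$ about their nodes. For fixed $\rho$, these caps are eventually disjoint.

If $\rho$ is large, then $|T^A|\le C_A\delta\epsilon L^{d/2}$ outside $V$. Also $\|T^A\|_\pi\le C_A\epsilon L^{d/2-d/\pi}$, by (4) and (5). Therefore
$$\|T^A\|_{L^p(V^c)}\le C_A\delta^{1-\pi/p}\epsilon^{1-\sigma}.\tag{20}$$

Condition (17) follows from (5). Apply Lemma 8 at each representative to obtain $g_l$ and $v_l$. We claim that
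$$[\mathbf g]\le\kappa.\tag{21}$$
In the Besov case, Lemma 8(a) and Fatou's lemma on arbitrarily large disjoint rescaled caps give
$$t^r\|\phi(D/t)\mathbf g\|_\pi\le\kappa\liminf_n\,(tL)^r\|\phi(D/(tL))f_n\|_\pi\qquad(t>0).$$
Taking the norm in $t$ proves (21). In the Sobolev case, the functions $G_n^l$ of Lemma 8(c) are bounded in $L^\pi(\mathsf m_L)$, so they satisfy (16). On every fixed ball of $\mathbb R^d$ we also have $\sum_l\int|G_n^l|^\pi d\mathsf m_L\le\kappa^\pi+o(1)$. Their weak limits are the $D^rg_l$, and (21) follows by lower semicontinuity.

By (18), (19) and Fatou's lemma, $\|(v_lg_l^{(i)})_l\|_p\le C2^{-c|i|}$. Lemma 8(b), (7) and (21) now give
$$\limsup_n\epsilon^{\sigma-1}\|T^A\|_{L^p(V)}\le\kappa^{-\sigma}\Big\|\sum_{|i|\le A}(v_lg_l^{(i)})_l\Big\|_p\le\kappa^{-\sigma}\|\mathbf g\|_p+C2^{-cA}\le K+C2^{-cA}.$$
Combine this with (19) and (20). Let $\delta\to0$ and then $A\to\infty$.

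**CASE II: critical Sobolev balls.** Now $\sigma p=\pi$, and unboundedly many peaks at different scales may contribute. We shall charge them to disjoint portions of $\int|F|^\pi$, where $F=D^rf$.

Use $F^*$, $j(x)$ and $H$ from the proof of Lemma 5, with $t=\epsilon$. For almost every $x$, let $\lambda(x)$ be the index of level $j(x)$ whose cell contains $x$. Put
$$\Omega(\lambda,\rho)=\{x:\operatorname{dist}(\lambda(x),\lambda)\le\rho\},\qquad e_\lambda=\epsilon^p2^{|\lambda|d(p/2-1)}.$$

*Step 1: seeds.* Fix $\eta>0$. Call an index of any level a seed if $v_\lambda|\beta_\lambda|>\delta\epsilon$. By (13) and (G2), we can choose first $\rho_0$ and then $\delta$ so that $|T_n|\le\eta H$ outside the sets $\Omega(\lambda,\rho_0)$ of the seeds.

Discard the seeds of level below $\log\log(1/\epsilon)$. On their sets, $|T_n|\le CH=o(\epsilon^{1-\sigma})$ uniformly. If $V$ is the union of the remaining sets, then
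$$\int_{V^c}|T_n|^p\le(C\eta^p+o(1))\epsilon^{p-\pi},\qquad\sum_{\text{seeds}}e_\lambda\le C\delta^{-p}\mathcal E(f,\epsilon)^p\le C\delta^{-p}\epsilon^{p-\pi}.\tag{22}$$

*Step 2: a local inequality.* Fix $\eta'>0$. We claim that for every $\rho$ there is $\Phi(\rho)\ge\rho$ such that, for large $n$ and every remaining seed $\lambda$,
$$\int_{\Omega(\lambda,\rho)}|T_n|^p\le K^p\epsilon^{p-\pi}\int_{\Omega(\lambda,\Phi(\rho))}|F|^\pi+\eta'e_\lambda.\tag{23}$$
Suppose not. Then along a subsequence (23) fails for seeds $\lambda_n$, with $\Phi(\rho)$ replaced by some $\rho_n'\to\infty$. Put $j_n=|\lambda_n|$, and use the notation of Lemma 8. Let $\Omega_n$ and $\Omega_n'$ be the two domains of integration in the variable $u$. After division by $e_{\lambda_n}$, the failure reads
$$\int_{\Omega_n}|\epsilon^{-1}Z_nT_n|^p\,d\mathsf m_L>K^p\int_{\Omega_n'}|G_n|^\pi\,d\mathsf m_L+\eta'.\tag{24}$$
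The sets $\Omega_n$ are uniformly bounded, and by (13) so is the integrand on the left. Hence both sides are bounded.

Since $\Omega_n$ is nonempty, some $x_n$ within distance $C/L$ of $\xi_{\lambda_n}$ has $F^*(x_n)\le C\epsilon L^{r+d/2}$. By (12), condition (17) holds, and Lemma 8 provides $g$. The bound on $F^*(x_n)$ also gives
$$\int_{|u|\le A}|G_n|^{\pi_0}\,d\mathsf m_L\le CA^d\qquad(A\ge1).\tag{25}$$
Thus (16) holds, and we may assume $G_n\to G$ weakly in $L^{\pi_0}_{\rm loc}$.

Fix $A$. By (G2), the points of $\{|u|\le A\}\setminus\Omega_n'$ satisfy $|j(x)-j_n|\ge i_n$, for some $i_n\to\infty$. There are two possibilities.

- Where $j(x)\le j_n-i_n$, we have $|G_n|\le2^{-i_n(r+d/2)}$ almost everywhere.
- Where $j(x)\ge j_n+i_n$, the ratio $F^*/(\epsilon L^{r+d/2})$ exceeds $2^{(i_n-1)(r+d/2)}$. By (25), caps of radius at least $1/L$ cannot produce such values. The weak type $(1,1)$ inequality, applied to $|F|^{\pi_0}$ restricted to the cap of radius $(A+1)/L$, shows that this set has $\mathsf m_L$-measure $o(1)$.

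By (25) and Hölder's inequality, $G_n(1-1_{\Omega_n'})\to0$ in $L^1_{\rm loc}$. Consequently
$$\|G\|_\pi^\pi\le\liminf_n\int_{\Omega_n'}|G_n|^\pi\,d\mathsf m_L<\infty .$$
Lemma 8(c) gives $G=D^rg$, and then (7) gives $\|g\|_p^p\le K^p\|G\|_\pi^\pi$.

On the other hand, (13) shows that $|\epsilon^{-1}Z_nT_n^{(j_n+i)}|\le C2^{-c|i|}$ on $\Omega_n$. Moreover $\sum_ig^{(i)}$ converges to $g$ in $L^p$. By Lemma 8(b), the upper limit of the left side of (24) is at most $\|g\|_p^p$. This contradicts (24) and proves the claim.

*Step 3: disjoint clusters.* We may take $\Phi$ nondecreasing. Put $\rho_{k+1}=3\Phi(\rho_k)$. We group the remaining seeds into clusters, each with one of its seeds as centre, maintaining the following property: in a cluster of $k+1$ seeds, the graph balls of radius $\rho_0$ about the seeds lie in the ball of radius $\rho_k$ about the centre.

Start with singletons. Suppose two clusters, of sizes $k+1\ge k'+1$, have centres within distance $\Phi(\rho_k)+\Phi(\rho_{k'})$. Merge them and keep the first centre. The property persists, since $2\Phi(\rho_k)+\rho_{k'}\le\rho_{k+1}$.

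For large $n$, no cluster ever has more than $N=\lceil\delta^{-2}\rceil$ seeds. Indeed, the first such cluster would have at most $2N$ seeds, all within distance $\rho_{2N}\le m_n$ of its centre. Their energy would exceed $\epsilon^2$, contrary to admissibility.

When no merger is possible, the sets $\Omega(\lambda,\rho_k)$ attached to the centres cover $V$, and the sets $\Omega(\lambda,\Phi(\rho_k))$ are disjoint. Only $\rho_0,\dots,\rho_N$ occur, so we may sum (23) over the centres. Using (22) and $\|F\|_\pi\le1$, we obtain
$$\limsup_n\epsilon^{\pi-p}\|T_n\|_p^p\le K^p+C\eta'\delta^{-p}+C\eta^p .$$
Let $\eta'\to0$ and then $\eta\to0$. ∎

### 6.2 Theorems 1 and 2: upper bounds

Let $\mathcal F$ be of sparse type with $\alpha\le\gamma$, and put $\nu_\gamma=\nu+\gamma-\alpha$. Let $f\in\mathcal F$, let $v$ be given by (14), and suppose that $v_\lambda>0$, with $|\lambda|=j$.

If $2^{js}\le\sqrt n$, then $j\le J$ for large $n$, and $dj\log2\le\nu\log n$. Since $\lambda\notin S^-$, (6) gives
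$$\|\theta\|_{\Gamma_\lambda}\le\tau_j+\zeta\le\sqrt{2\nu_\gamma\log n}+3\zeta .$$
If $2^{js}>\sqrt n$, then (5) gives $\|\theta\|_{\Gamma_\lambda}\le C^m=o(\sqrt{\log n})$.

So, for every realization of the noise, $(f,v)$ is $(\epsilon_n,m_n)$-admissible with a deterministic $\epsilon_n\sim\sqrt{2\nu_\gamma\log n/n}$. We also have $\mathbb E|\widehat c-\bar f|^p=Cn^{-p/2}$. Hence (15), Lemma 6 and Proposition 10 give
$$R_n(\widehat f_\gamma,\mathcal F)\le(K^p+o(1))M^{p-2\alpha}\Big(\frac{2\nu_\gamma\log n}n\Big)^\alpha.\tag{26}$$
They also show that the risk at $f=0$ is $O(n^{-\gamma})$.

### 6.3 Theorems 1 and 2: lower bounds

We treat both bounds together. For Theorem 1, take $\gamma=\alpha$ and any $I$. By (26), it suffices to consider estimators with $R_n(\widehat f,\mathcal F)\le n^{-\alpha+o(1)}$. For Theorem 2(b), take $I=1$.

Fix $\mathbf g$ as in Lemma 9, with $\max_l\|g_l\|_2<1$ and $[\mathbf g]<1$. Fix $\rho>0$ and $\eta\in(0,1/2)$, and set
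$$\epsilon^2=\frac{2(1-2\eta)\nu_\gamma\log n}n,\qquad L^s=\frac M\epsilon,\qquad\varrho=\epsilon L^{s\sigma}=M^\sigma\epsilon^{1-\sigma}.$$
Choose fixed disjoint closed caps $V_1,\dots,V_I$. Inside each $V_l$, choose $N\approx L^d=n^{\nu+o(1)}$ disjoint caps $V_{lk}$ of radius $\rho/L$, with centres $x_{lk}$. Put
$$h_{lk}=\epsilon\,h^l_{x_{lk},L},\qquad f_{\mathbf k}=\sum_lh_{lk_l},\qquad\mathbf k\in\{1,\dots,N\}^I.$$
By Lemma 9, for large $n$ every $f_{\mathbf k}$ belongs to $\mathcal F$, and so does every sum with one term omitted. Also $\|h_{lk}\|_2\le\epsilon$.

Fix $l$ and the indices $k_{l'}$ for $l'\ne l$. Let $f^0=\sum_{l'\ne l}h_{l'k_{l'}}$, and let $\mathbb P_0$ and $\mathbb P_k$ be the laws of the data under $f^0$ and $f^0+h_{lk}$. In both of our cases, the risk at $f^0$ is at most $n^{-\gamma+o(1)}$, uniformly in the fixed indices. Define
$$A_k=\big\{\|\widehat f-f^0\|_{L^p(V_{lk})}>\eta\varrho\big\}.$$
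The caps are disjoint and $\varrho^p=n^{-\alpha+o(1)}$, so
$$\frac1N\sum_k\mathbb P_0(A_k)\le\frac{n^{-\gamma+o(1)}}{N(\eta\varrho)^p}=n^{-\nu_\gamma+o(1)}.$$

Under $\mathbb P_k$, the variable $\log(d\mathbb P_k/d\mathbb P_0)$ is Gaussian, with mean at most $(1-2\eta)\nu_\gamma\log n$ and variance $O(\log n)$. It exceeds $(1-\eta)\nu_\gamma\log n$ with probability $o(1)$. Therefore
$$\frac1N\sum_k\mathbb P_k(A_k)\le n^{(1-\eta)\nu_\gamma}\,n^{-\nu_\gamma+o(1)}+o(1)=o(1).$$
Outside $A_k$, Lemma 9 gives
$$\|\widehat f-f^0-h_{lk}\|_{L^p(V_l)}\ge\varrho\big(\|g_l\|_{L^p(|u|\le\rho)}-\eta-o(1)\big).$$
Averaging over $\mathbf k$ and summing over the disjoint caps $V_l$, we get
$$\liminf_n\varrho^{-p}R_n(\widehat f,\mathcal F)\ge\sum_l\big(\|g_l\|_{L^p(|u|\le\rho)}-\eta\big)_+^p .$$

Let $\eta\to0$ and $\rho\to\infty$, and take the supremum over $\mathbf g$ using Lemma 4. This gives the lower bound matching (26), with constant $K^p$ in the first case and $K_1^p$ in the second. Together with (26), it proves Theorems 1 and 2. ∎

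### 6.4 Proof of Theorem 3

If (a) holds up to factors $n^{o(1)}$, then letting $r\to\infty$ shows that the risk at $0$ is at most $n^{-p/2+o(1)}$. The converse statement therefore follows from Theorem 2(b). It remains to prove (a) and (b).

Apply (8) to all subsets of size $k$ of level $j$. There are at most $(eN_j/k)^k$ of them, so
$$\mathbb P\big(|z_j|_{(k)}>t_{jk}/4+x\big)\le e^{-k-kx^2/2},\qquad\mathbb E|z_j|_{(k)}^p\le Ct_{jk}^p.\tag{27}$$
Let $\mathcal G$ be the event that $|z_j|_{(k)}\le t_{jk}/4$ for all $j\le J$ and $k\ge k_n$. Then $\mathbb P(\mathcal G^c)\le2(J+1)e^{-k_n}$. By (4) and (9), the $L^p$ errors of $\widetilde f$ and $\widehat f_{p/2}$ have $2p$-th moments at most $e^{C\log^2n}$. Since $k_n$ exceeds every power of $\log n$, the event $\mathcal G^c$ contributes less than any power of $n$. We work on $\mathcal G$.

Let $k_j^*$ be the largest $k\ge k_n$ with $|\theta_j|_{(k)}>t_{jk}/4$, or $0$ if there is none. For $k'=\lceil k/2\rceil$ we have
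$$|y_j|_{(k)}\le|\theta_j|_{(k')}+|z_j|_{(k')},\qquad t_{jk'}\le\sqrt2\,t_{jk}.\tag{28}$$
Taking $k=\widehat k_j$ shows that $\widehat k_j\le2k_j^*$.

*Sparse balls.* Put $x_j=2^{js}/\sqrt n$. By (5), $k_j^*\le Cx_j^{-\pi}$, so $k_j^*=0$ unless $x_j^\pi\le C/k_n$. Also $(1-w_\lambda)|y_\lambda|\le C\log n$ for $|\lambda|\le J$. By (4),
$$\|\widetilde f-\widehat f_{p/2}\|_p\le\frac{C\log n}{\sqrt n}\sum_j2^{js\sigma}(k_j^*)^{1/p}\le Cn^{-\alpha/p}\log n\sum_{x_j^\pi\le C/k_n}x_j^{\sigma-\pi/p}=o(n^{-\alpha/p}).$$
Part (b) now follows from Theorem 2(a).

*Regular balls.* As in (15),
$$|\widetilde f-f|\le|\widehat c-\bar f|+CU+\frac C{\sqrt n}\Big(\sum_{\lambda\in\widehat Q}|z_\lambda|\Psi_\lambda+\sum_{\lambda\notin\widehat Q}v_\lambda|\theta_\lambda|\Psi_\lambda\Big).$$
By Lemma 6 and (9), only the last two sums at levels $j\le J$ need attention. Put $O_j=\sum_k\min(|\theta_j|_{(k)},t_{jk})^p$. By (27),
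$$\mathbb E\,1_{\mathcal G}\sum_{\lambda\in\widehat Q,\,|\lambda|=j}|z_\lambda|^p\le C\sum_{k\le k_j^*}t_{jk}^p\le Ck_j^*\,t_{jk_j^*}^p\le CO_j .$$

Among the unselected indices of level $j$, the $k$-th largest $|y_\lambda|$ is at most $t_{jk}$ for $k\ge2k_n$. Apply (28) to these indices, with the roles of $y$ and $\theta$ exchanged. It shows that their $k$-th largest $|\theta_\lambda|$ is at most $2t_{jk}$ for $k\ge4k_n$. It is also at most $|\theta_j|_{(k)}$. So, apart from at most $4k_n$ exceptional indices per level, the unselected $|\theta_\lambda|^p$ sum to at most $CO_j$.

By (4) and by (10) with $t_i=C\sqrt{(i+1)/n}$, the terms bounded through $O_j$ contribute $O(n^{-\alpha/p})$ to the $p$-th root of the risk.

At the exceptional indices, (14) gives $v_\lambda|\theta_\lambda|\le\min(|\theta_\lambda|,C\log n)$. The levels with $N_j<k_n^2$ contribute $n^{-1/2+o(1)}$. At the other levels, the ranks $k\le4k_n$ have $2^{i(j,k)}\ge k_n/8$. Apply (10) with $t_i=Cn^{-1/2}\log n$ for such $i$, and $t_i=0$ otherwise. The contribution is at most $Ck_n^{-c}n^{-\alpha/p}\log n=o(n^{-\alpha/p})$. This proves (a). ∎

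## 7 Conclusions

The bounds for needlet thresholding in [BKMP] are within logarithmic factors of the minimax risk. The bound for block thresholding in [Du] exceeds it by a power of $n$ in the sparse zone. Theorem 1 shows that slowly growing blocks, extended across levels and tapered, reach the minimax risk itself. The conflict between the two zones described in [Du] does exist, and it affects all estimators. By Theorem 3, its size on sparse Sobolev balls is the factor $(p/2)^\alpha$, which is the effect of multiplying the noise variance by $p/2$.

The closest earlier exact results, [Do] and [Ts], concern uniform loss. There the extremal problem is that of a single linear functional, and kernel estimators are optimal when the smoothness is known. For finite $p$ in the sparse zone, linear estimators do not even attain the rate, and errors at different places and scales add up. Proposition 10 controls that sum with the sharp constant.

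Three cases are not settled here: constants in the regular zone, critical Besov balls, and the exact cost of adaptation for Besov balls with $K>K_1$. In the last case Theorem 1 is still exact, while the two bounds of Theorem 2 differ by the factor $(K/K_1)^p$.
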